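# Barrier feedback alone escapes every smooth maze from all but finitely many headings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lateral controller of Chen, Tang, Johansson and Mårtensson adds a barrier term, driven by the divergent flow of the road edges, to a map-based path follower. This paper asks where the vehicle goes when the barrier term is its only steering input. We consider a forward-moving point vehicle with exact distance measurements and no steering limit, among $N$ bounded obstacles with $C^2$ boundaries of arbitrary shape. For every gain and every sensing range, the vehicle never touches an obstacle. From every point from which escape is possible, it escapes for all but at most $N$ initial headings, and this bound is attained. On a smooth road that is irregular only in a bounded region containing $N$ obstacles, all but at most $N+1$ headings lead downstream. The law uses no map, compass or internal state: the logarithm of the clearance plays the role of the turn counter in Pledge's maze algorithm.

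## I. Introduction

Constructive barrier feedback [2] prevents collisions by feeding back the divergent flow $\dot d/d$ of a distance $d$. Chen et al. [1] use it to keep platooning vehicles on a curved road. They differentiate with respect to distance travelled instead of time, and add the result to the curvature input. A separate nominal controller ensures progress along the road. It needs the reference path and its curvature, and the analysis assumes parallel edges and no obstacles. These assumptions fail at lane drops, traffic islands and work zones.

Navigation in such places has a long history. Navigation functions [3] need a map, and the reactive law of [4] needs convex obstacles and the relative position of a goal. Optical-flow steering [5] and clearance-based steering [6] need no map, but address local navigation. Methods with guarantees in mazes use further information. Bug algorithms [7] store positions. The nonholonomic law of [8] measures the bearing of a target.

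The closest result is Pledge's algorithm [9], which escapes from mazes by switching between straight motion and wall following according to a counter of the total angle turned. In the discrete setting, no finite automaton escapes all planar grid mazes [10].

We show that the barrier term of [1], unchanged and acting alone, already solves the escape problem. Under the assumptions of Section III:

- It escapes every smooth maze with $N$ obstacles, except for at most $N$ headings at each starting point.
- It traverses smooth roads with an arbitrary bounded irregular part, except for at most $N+1$ headings.
- Vehicles that enter side by side with the same forward heading never cross paths. If they reach a straight exit, their final lateral positions do not depend on the obstacles.

We know of no earlier escape guarantee in arbitrary smooth mazes for a static law that measures neither position, heading nor bearing. There are two costs. Unlike [8], the law respects no prescribed turning radius. Also, the clearance can be exponentially small in the turning of the road, and we determine the sharp exponent for roads without obstacles.

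Integrating the divergent flow to a logarithm is the safety argument of [1], [2]. Turning numbers are the classical tool for Pledge's algorithm [9], and our closed loop is a family of rotated vector fields in the sense of Duff [12]. The contribution here is the global behavior that results from combining them.

Section II recalls the barrier term and Hopf's theorem. Section III formulates the problem, and Section IV gives the control law. Section V states the results, Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminary

### A. Lateral constructive barrier feedback

Let $d_L,d_R$ be the distances to the left and right edges, and let a prime denote differentiation with respect to the distance travelled $\sigma$. The barrier term of [1] is the curvature

$$\chi^c=-k_3\left(\frac{d_R'}{d_R}-\frac{d_L'}{d_L}\right),\qquad k_3>0. \tag{1}$$

### B. Turning of a closed curve

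**Lemma 1** (Hopf [11]). *Consider a Jordan curve made of finitely many regular $C^1$ arcs, with exterior angles in $(-\pi,\pi)$ at the corners. Its total turning, the sum of the changes of tangent angle along the arcs and of the exterior angles, is $2\pi$ if the interior lies on its left and $-2\pi$ otherwise.*

## III. Problem formulation

The vehicle moves forward and covers an infinite distance. Whatever its speed profile, the kinematic bicycle model becomes

$$\mathbf p'=\mathbf t(\theta):=(\cos\theta,\sin\theta),\qquad \theta'=\chi. \tag{2}$$

We treat $\theta$ as a continuous real variable and count initial headings modulo $2\pi$. Any safety margin is included in the boundaries.

**Assumption 1.** The free space $\Omega\subset\mathbb R^2$ is open, connected and unbounded. Its boundary consists of finitely many (at least one) disjoint, properly embedded $C^2$ curves, with $\Omega$ on exactly one side of each. Each curve is labelled *left* or *right*.

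The closed boundary curves are called *islands*, and $N$ is their number. Their labels are arbitrary. Let $L$ and $R$ be the unions of the left and right curves, let $d_L,d_R$ be the Euclidean distances to them, and put $d=\min(d_L,d_R)$. We call $\Omega$ a *maze* if all its boundary curves are islands.

The next assumption is used only for roads.

**Assumption 2.** Exactly two boundary curves are unbounded, the left edge and the right edge, labelled accordingly. The set $\Omega$ is the disjoint union of a bounded *core* and two properly embedded half-strips: the *entry* $\{s<0,\ |y|<w_-\}$ and the *exit* $\{s>0,\ |y|<w_+\}$. Here $(s,y)$ are Frenet coordinates about $C^2$ center lines whose curvature satisfies $w_\pm\sup|\chi^r|<1$. The sides $y=w_\pm$ and $y=-w_\pm$ lie on the left and right edges, respectively. In the strips,

$$d_L=w_\pm-y,\qquad d_R=w_\pm+y.$$

Thus the entry and exit are roads of the kind treated in [1], while the core may contain bottlenecks, dead ends, spirals and islands.

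We extend $s$ continuously by zero on the core. A *section* is a segment $\{s=s_0\}$ with $s_0\ne0$. It separates $\Omega$ into an upstream and a downstream part, both connected and unbounded. In the strips, $\tilde\theta$ denotes the heading relative to the center line. A *forward start* is an initial pose in the entry with $|\tilde\theta|<\pi/2$.

**Problem 1.** With the nominal controller removed, determine the initial poses from which the vehicle stays in $\Omega$ and leaves the maze ($|\mathbf p|\to\infty$) or traverses the road ($s\to+\infty$).

## IV. Barrier-only controller design

We use

$$\chi=(h\circ\mathbf p)',\qquad h:=\beta(d_R)-\beta(d_L), \tag{3}$$

where a term is omitted if the corresponding set is empty.

**Assumption 3.** The function $\beta:(0,\infty)\to\mathbb R$ is convex and nonincreasing, and $\beta(0^+)=+\infty$.

The main example is

$$\beta(d)=-k_3\ln\min(d,\rho),\qquad 0<\rho\le\infty, \tag{4}$$

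where $\rho$ is the sensing range. For $\rho=\infty$, the law (3) is exactly (1). In a maze with all islands labelled right, it sets $\chi=-k_3d'/d$ when the nearest obstacle is within range, and drives straight otherwise.

Solutions are locally absolutely continuous and satisfy (3) almost everywhere. Write $(\mathbf p_0,\theta_0)$ for the initial pose and $h_0=h(\mathbf p_0)$. Then (2)–(3) is equivalent to

$$\theta-\theta_0=h(\mathbf p)-h_0,\qquad \mathbf p'=\mathbf t\big(\theta_0-h_0+h(\mathbf p)\big). \tag{5}$$

Since $h$ is locally Lipschitz, each initial pose has a unique maximal solution, even where nearest boundary points are not unique. Its part with $\sigma\ge0$ is called a *path*.

By (5), the angle turned along any arc of a path depends only on the arc's endpoints. The quantity that Pledge's algorithm keeps in a counter is therefore encoded in the vehicle's distances to the boundary.

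## V. Safety and convergence analysis

**Lemma 2.** *Under Assumptions 1 and 3:*

1. *No maximal solution visits a point twice.*
2. *Two paths leaving the same point with different headings have no other common point.*
3. *Suppose that the closed disc of radius $3r$ about $\mathbf x$ lies in $\Omega$, and that $|h-h(\mathbf x)|\le\pi/4$ on it. Then, along any path, the values of $\sigma$ with $|\mathbf p(\sigma)-\mathbf x|<r$ lie in one interval of length $2\sqrt2\,r$.*

The proof is in Appendix A.

**Theorem 1** (safety and escape). *Under Assumptions 1 and 3, for every $\mathbf p_0\in\Omega$:*

1. *Every path from $\mathbf p_0$ exists and stays in $\Omega$ for all $\sigma\ge0$, with locally bounded curvature.*
2. *Every bounded path spirals onto an island. For each island, at most one initial heading produces such a path.*
3. *In a maze, $|\mathbf p|\to\infty$ for all but at most $N$ initial headings. For (4) with $\rho<\infty$, at least one heading fails, and for every $N\ge1$ there are a maze and a starting point with exactly $N$ failing headings.*
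4. *For (4), every arc of a path has length at most*
$$22(1+k_3)\int_A\frac{\mathrm d\mathbf x}{d(\mathbf x)},$$
*where $A$ is the set of $\mathbf x\in\Omega$ within distance $d(\mathbf x)/20$ of the arc.*

The proof is in Appendix B. In a fixed bounded region, the integral in item 4 grows at most logarithmically as the clearance of the arc tends to zero.

**Theorem 2** (traversal). *Under Assumptions 1–3:*

1. *From every $\mathbf p_0\in\Omega$, all but at most $N+1$ initial headings give $s\to+\infty$.*
2. *After a forward start, $s$ is nondecreasing, and $s\to+\infty$ unless the path spirals onto an island. In particular, if $N=0$, every forward start traverses the road.*

The proof is in Appendix C.

For a forward start, measure all angles from the direction of the road at the starting section. Orient both edges downstream, and let $\vartheta_L,\vartheta_R$ be their continuous tangent angles, equal to zero at that section. Let $\Theta$ be the supremum of $|\vartheta_L|$ and $|\vartheta_R|$ downstream of it, and let $D=\operatorname{dist}(L,R)$.

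**Theorem 3** (lanes and clearance). *Under Assumptions 1–3, the following hold for forward starts:*

1. *Paths from different points of one section, with the same initial heading, are disjoint.*
2. *Suppose that the exit is straight, with $\vartheta_R=\Delta$ there. Then every path that traverses the road satisfies*
$$\theta\to\Delta,\qquad h\to h_0+\Delta-\theta_0.$$
3. *If $N=0$ and $\Theta<\infty$, then $|h|\le H:=\Theta+\pi+|h_0|$ along the path. Consequently*
$$d\ge\frac{D}{1+e^{H/k_3}}\ \text{ for the law (1)},\qquad d\ge\frac{k_3}{H+2k_3/D}\ \text{ for }\beta(d)=\frac{k_3}{d}.$$
4. *If the whole road is one strip of constant width, then $\sup|h|\ge\Theta-\pi-|h_0|$ along the path. Hence the exponent $\Theta/k_3$ in item 3 is sharp.*

The proof is in Appendix D.

## VI. Examples

These examples follow directly from the theorems.

*A room with a narrow door.* Let the only obstacle be a smooth C-shaped wall, and use (4) with finite range. From every point of the room, exactly one heading fails to lead out. This holds however narrow the door is, and even if the opening is replaced by a long spiral passage.

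*A work zone.* Let the entry and exit be straight with $\Delta=0$, use (1), and start with $\theta_0=0$. A vehicle that gets through recovers its initial ratio $d_L/d_R$, so $y/w_+\to y_0/w_-$. Vehicles that start one behind another with the same $y_0$ trace the same curve. The longitudinal law of [1] can then regulate their spacing measured along that curve.

*A right-angle bend.* Start on the center line with $\theta_0=0$, and let $\Delta=\pi/2$. Under (1), $d_L/d_R\to e^{\pi/(2k_3)}$. This ratio is about $2.2$ for $k_3=2$, but exceeds $10^6$ for the gain $k_3=0.1$ simulated in [1]. A barrier meant to act alone therefore needs a larger gain or a steeper function $\beta$.

## VII. Conclusion

Taking the divergent flow with respect to distance travelled makes the steering input an exact derivative. This rules out loops, and leaves at most one trapping heading per obstacle from each point. The results concern a point vehicle with exact measurements, $C^2$ boundaries and no steering limit. Disjoint paths do not by themselves give a prescribed distance between vehicles. Corners, measurement noise and steering saturation remain to be treated.

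## Appendix

### A. Proof of Lemma 2

*Proof of item (1).* A regular $C^1$ curve that is not injective contains a simple loop. By (5), the heading has the same real value at both ends of that loop. The loop thus has no corner and total turning zero, contradicting Lemma 1.

*Proof of item (2).* Suppose that the paths meet again. Follow the first path until it first hits, at $\mathbf q\ne\mathbf p_0$, the arc of the second path leading to that meeting point. The two arcs from $\mathbf p_0$ to $\mathbf q$ form a Jordan curve.

Both arcs turn by $h(\mathbf q)-h_0$, so their contributions to the total turning cancel. The headings differ at $\mathbf q$ by the same angle as at $\mathbf p_0$, so both exterior angles lie in $(-\pi,\pi)$. Their sum cannot be $\pm2\pi$.

*Proof of item (3).* Fix the vector field in (5), and measure directions from its value at $\mathbf x$. In the disc, its direction is $e=h-h(\mathbf x)\in[-\pi/4,\pi/4]$. Let $\Sigma$ be the diameter with direction $\pi/2$. The field is transversal to $\Sigma$.

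Suppose that a maximal solution hits $\Sigma$ consecutively at $\mathbf a$ and $\mathbf b$. Close this arc with the segment from $\mathbf b$ to $\mathbf a$. The resulting Jordan curve has total turning

$$[e(\mathbf b)-e(\mathbf a)]+[\pm\tfrac\pi2-e(\mathbf b)]+[e(\mathbf a)\mp\tfrac\pi2]=0,$$

which is impossible. Hence $\Sigma$ is hit at most once.

From any point within distance $r$ of $\mathbf x$, the solution reaches $\Sigma$, forward or backward, within length $\sqrt2\,r$. It cannot leave the disc first, because $1+\sqrt2<3$. The claim follows. ∎

### B. Proof of Theorem 1

We first record an identity. Let two paths from $\mathbf p_0$ cross a straight segment transversally and in the same direction, at $\mathbf q_1$ and $\mathbf q_2$. Number them so that $\mathbf q_2$ is on the left as seen in the crossing direction. Assume that their arcs up to these points meet $[\mathbf q_1,\mathbf q_2]$ nowhere else.

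Let $e_1,e_2\in(-\pi/2,\pi/2)$ be their headings there, relative to the normal of the segment. Let $\delta\in(0,2\pi)$ be the counterclockwise angle from the first initial heading to the second.

By Lemma 2, the circuit $\mathbf p_0\to\mathbf q_1\to\mathbf q_2\to\mathbf p_0$ is a Jordan curve. Its arcs turn by $h(\mathbf q_1)-h(\mathbf q_2)$ in total. Its exterior angles are $\pi/2-e_1$, $\pi/2+e_2$ and $\pi-\delta$. Lemma 1 gives

$$\delta+h(\mathbf q_2)-h(\mathbf q_1)-(e_2-e_1)=\begin{cases}0,&\text{interior on the left},\\4\pi,&\text{otherwise.}\end{cases}\tag{6}$$

*Proof of item (1).* Consider a bounded path with maximal interval $[0,T)$. Every path with $T<\infty$ is bounded, so it suffices to show that $T=\infty$.

The path has no limit point in $\Omega$ as $\sigma\to T$. This follows from maximality if $T<\infty$, and from Lemma 2(3) if $T=\infty$. Its limit set is compact and connected, and hence lies in one boundary curve $\Gamma$. Reflecting the plane and exchanging labels if necessary, assume that $\Gamma\subset R$.

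Parametrize $\Gamma$ by arc length $\ell\in\mathbb R$, with $\Omega$ on its left, periodically if it is closed. Let $\vartheta(\ell)$ be its continuous tangent angle and $\kappa(\ell)$ its curvature. For $\sigma$ near $T$, the vehicle has Frenet coordinates $(\ell,d)$ with $d\to0$. Setting $\phi=\theta-\vartheta(\ell)$, we have almost everywhere

$$d'=\sin\phi,\qquad \ell'=\frac{\cos\phi}{1-\kappa d},\qquad \phi'=-g\sin\phi+O(1). \tag{7}$$

Here $-g$ is a one-sided derivative of $\beta$ at $d$, so $g\to+\infty$ by Assumption 3. The bounded term consists of $-\kappa\ell'$ and $-(\beta(d_L))'$.

Eventually $\phi'<0$ whenever $\sin\phi\ge1/2$, and $\phi'>0$ whenever $\sin\phi\le-1/2$. Thus $\phi$ is bounded. Since $h\to+\infty$, equation (5) gives $\theta\to+\infty$, and therefore

$$\vartheta(\ell)\to+\infty. \tag{8}$$

It follows that $|\ell|\to\infty$. As $\ell'$ is bounded, $T=\infty$. The curvature is locally bounded because $h$ is locally Lipschitz.

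*Proof of item (2).* Continue with the same path. It is bounded while $|\ell|\to\infty$, so $\Gamma$ is an island. The set $\Omega$ lies outside $\Gamma$, so $\Gamma$ is oriented clockwise and $\vartheta$ decreases by $2\pi$ per period. By (8), $\ell\to-\infty$.

Fix $\varepsilon\in(0,\pi/2)$. By (7), for large $\sigma$ we have $(\cos\phi)'\ge1$ whenever $|\cos\phi|\le\cos\varepsilon$. If $\cos\phi>-\cos\varepsilon$ at such a $\sigma$, then $\cos\phi$ eventually stays positive, contradicting $\ell\to-\infty$. Hence $\phi$ converges to an odd multiple of $\pi$. The path spirals onto the island and keeps it on the vehicle's left.

Now suppose that two headings at $\mathbf p_0$, at angular distance $\delta_0\in(0,\pi]$, both lead onto $\Gamma$. Choose $\varepsilon<\delta_0/4$. Take a collar of $\Gamma$ in which $h$ increases strictly toward $\Gamma$ along each normal.

After finite initial arcs, both paths stay in this collar, with $\phi$ within $\varepsilon$ of its limit. Choose a normal segment $\Sigma$ ending on $\Gamma$ and short enough to miss those initial arcs. Both paths cross $\Sigma$ infinitely often, always in the same direction. The crossing points accumulate only at $\Gamma$.

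We can therefore choose two crossing points that are adjacent on $\Sigma$ and belong to different paths. Call them $\mathbf q_1,\mathbf q_2$, with $\mathbf q_2$ nearer the island. Identity (6) applies, with $|e_i|<\varepsilon$ and $\delta_0\le\delta\le2\pi-\delta_0$.

One lap after $\mathbf q_1$, the first path crosses the same normal again. By (5), $h$ has then increased by an amount within $2\varepsilon$ of $2\pi$. That crossing is nearer the island than $\mathbf q_1$, and by adjacency it is also nearer than $\mathbf q_2$. Thus

$$0<h(\mathbf q_2)-h(\mathbf q_1)<2\pi+2\varepsilon.$$

The left side of (6) consequently lies in $(\delta_0-2\varepsilon,\ 4\pi-\delta_0+4\varepsilon)\subset(0,4\pi)$, a contradiction.

*Proof of item (3).* In a maze, every sufficiently large circle about the origin is a compact subset of $\Omega$. By Lemma 2(3), a path eventually stops meeting it. Every unbounded path therefore tends to infinity, and item (2) gives the bound $N$.

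Now use (4) with $\rho<\infty$. Take a circle $C$ strictly enclosing $\mathbf p_0$ and the closed $\rho$-neighborhoods of all islands. Paths are straight near and outside $C$, so an escaping path crosses $C$ once, transversally.

If all headings escaped, the crossing time and point would depend continuously on the heading. By Lemma 2(2), the map from headings to $C$ would be injective, and hence a homeomorphism. The paths would then contract $C$ to $\mathbf p_0$ within $\Omega$. This is impossible because $C$ surrounds an island.

Finally, place $N$ discs whose closed $\rho$-neighborhoods exclude $\mathbf p_0$ and subtend disjoint sectors there. Each disc, taken alone, has a failing path. That path runs straight to the disc's neighborhood and never leaves it, since otherwise it would continue straight to infinity. It is unaffected by the other discs, so exactly $N$ headings fail.

*Proof of item (4).* Put $r(\mathbf x)=d(\mathbf x)/(20(1+k_3))$. Since $|\nabla h|\le2k_3/d$ almost everywhere, we have $|h-h(\mathbf x)|\le6/17<\pi/4$ on the disc of radius $3r(\mathbf x)$ about $\mathbf x$. Lemma 2(3) applies.

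The function $r$ is $1/20$-Lipschitz. If $|\mathbf x-\mathbf z|<\frac{20}{21}r(\mathbf z)$, then $|\mathbf x-\mathbf z|<r(\mathbf x)\le\frac{22}{21}r(\mathbf z)$. Hence, for every $\mathbf z$ on the arc,

$$\int_A \frac{\mathbf 1\{|\mathbf x-\mathbf z|<r(\mathbf x)\}}{r(\mathbf x)^2}\,\mathrm d\mathbf x\ge\pi\left(\frac{10}{11}\right)^2.$$

Integrate along the arc and exchange the integrals. By Lemma 2(3), the left side becomes at most $2\sqrt2\int_A r^{-1}$. The result follows from $40\sqrt2\,(11/10)^2/\pi<22$. ∎

### C. Proof of Theorem 2

In either strip, $h$ is a nonincreasing function of $y$ alone, and $y'=\sin\tilde\theta$. Thus $\chi\sin\tilde\theta\le0$, which gives

$$(\cos\tilde\theta)'\ge\frac{\chi^r\sin\tilde\theta}{1-\chi^ry}\cos\tilde\theta. \tag{9}$$

Each of the conditions $\cos\tilde\theta\ge0$ and $\cos\tilde\theta>0$ therefore persists while the vehicle stays in the strip.

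We next claim that there are no $\sigma_1<\sigma_2<\sigma_3$ with

$$s(\sigma_2)>\max\{s(\sigma_1),s(\sigma_3)\}. \tag{10}$$

Otherwise, Sard's theorem provides a nonzero regular value of $s(\sigma)$ between the two sides of (10). The path crosses that section downstream at some $\mathbf a$, and next meets it, transversally, at some $\mathbf b$. Close this arc with the segment from $\mathbf b$ to $\mathbf a$.

The upstream part of $\Omega$ is connected, unbounded and disjoint from this Jordan curve, so it lies in the exterior. If $\mathbf b$ is to the left of $\mathbf a$, the total turning is therefore $2\pi$. The two exterior angles sum to less than $2\pi$, so $h(\mathbf b)>h(\mathbf a)$. This contradicts the monotonicity of $h$ in $y$. If $\mathbf b$ is to the right, the same argument gives $h(\mathbf b)<h(\mathbf a)$, again a contradiction.

By the claim, once $s$ has increased it is nondecreasing. Every path therefore satisfies $s\to+\infty$, satisfies $s\to-\infty$, or is bounded.

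*Proof of item (1).* By Theorem 1(2), it remains to show that at most one heading gives $s\to-\infty$. Suppose that two do. By (9), both paths have $\cos\tilde\theta<0$ throughout their final stay in the entry.

Use the reversed coordinates $\tau=-s$, $\xi=-y$, with center-line curvature $\kappa=-\chi^r$. Then $h$ is nondecreasing in $\xi$, and $m:=1-\kappa\xi\ge m_0>0$. For large $\tau$, the paths are disjoint graphs $\xi_1(\tau)<\xi_2(\tau)$. Their relative headings $e_i\in(-\pi/2,\pi/2)$ satisfy

$$\frac{\mathrm d\xi_i}{\mathrm d\tau}=m_i\tan e_i,\qquad m_i:=1-\kappa\xi_i.$$

Apply (6) on a far section. The part of the entry beyond that section lies outside the Jordan curve, so the interior is on the left. Hence

$$e_2-e_1=\delta+h(\xi_2)-h(\xi_1),$$

and in particular $0<\delta<\pi$. Define

$$e(\tau,\xi)=e_1(\tau)+h(\xi)-h(\xi_1(\tau)),\qquad \Phi(\tau)=\int_{\xi_1}^{\xi_2}\cos e\,\mathrm d\xi.$$

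Between the paths, $e$ ranges over $[e_1,e_2-\delta]$, so $\cos e>0$. By (5), $\partial_\tau e=-\kappa$. Therefore

$$\frac{\mathrm d\Phi}{\mathrm d\tau}=m_2\cos(e_2-\delta)\tan e_2-m_1\sin e_1+\int_{\xi_1}^{\xi_2}\kappa\sin e\,\mathrm d\xi.$$

Substituting $\kappa\sin e=m\,h_\xi\cos e-\partial_\xi(m\sin e)$ yields

$$\frac{\mathrm d\Phi}{\mathrm d\tau}=\frac{m_2\sin\delta}{\cos e_2}+\int_{\xi_1}^{\xi_2}m\,h_\xi\cos e\,\mathrm d\xi\ge m_0\sin\delta>0.$$

This contradicts $\Phi\le2w_-$.

*Proof of item (2).* After a forward start, $s$ initially increases, so it is nondecreasing forever. If it stays bounded, Theorem 1(2) applies. ∎

### D. Proof of Theorem 3

Let $\Sigma$ be the starting section. By Theorem 2(2), the paths considered stay strictly downstream of $\Sigma$ for $\sigma>0$. The upstream part of $\Omega$ thus lies outside each Jordan curve below, which fixes its orientation.

*Proof of item (1).* Let the paths start at $\mathbf p_1$ and $\mathbf p_2$, with $\mathbf p_2$ on the left. If they meet, choose a first meeting point $\mathbf q$ as in Lemma 2(2). Their headings at $\mathbf q$ differ, since otherwise uniqueness would make them coincide just before $\mathbf q$.

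The circuit $\mathbf p_2\to\mathbf p_1\to\mathbf q\to\mathbf p_2$ has its interior on the left. Its exterior angles at $\mathbf p_1$ and $\mathbf p_2$ are $\pi/2+\theta_0$ and $\pi/2-\theta_0$, and the one at $\mathbf q$ is some $\alpha<\pi$. Its total turning is

$$\pi+\alpha+h(\mathbf p_2)-h(\mathbf p_1)<2\pi,$$

contradicting Lemma 1.

*An identity for items (2) and (3).* Let $\mathbf a$ be the right endpoint of $\Sigma$. Suppose that a point $\mathbf q$ of the path is joined to a point $\mathbf q^*$ of the right edge by a segment normal to that edge. Assume that the segment lies in $\Omega\cup\{\mathbf q^*\}$ and avoids both the closure of $\Sigma$ and the earlier path. Assume also that it makes an angle $\alpha\in(-\pi,\pi)$ with the heading at $\mathbf q$.

The circuit $\mathbf a\to\mathbf p_0\to\mathbf q\to\mathbf q^*\to\mathbf a$, which returns along the edge, is then a clockwise Jordan curve. Its exterior angles are $-\pi/2$, $\theta_0-\pi/2$, $\alpha$ and $-\pi/2$. Its curved arcs turn by $\theta-\theta_0$ and $-\vartheta_R(\mathbf q^*)$, where $\theta$ is the heading at $\mathbf q$. Lemma 1 gives

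$$\theta=\vartheta_R(\mathbf q^*)-\frac\pi2-\alpha. \tag{11}$$

*Proof of item (2).* Apply (11) at a transversal crossing of an exit section, with the segment running along that section. Then $\alpha\in(-\pi,0)$, so $|\theta-\Delta|<\pi/2$. This inequality persists by (9).

By (5), $h$ is now bounded, so $y$ stays in a compact subinterval of $(-w_+,w_+)$. It solves the scalar autonomous equation

$$y'=\sin\big(\theta_0-h_0-\Delta+h(y)\big),$$

and hence converges to an equilibrium. Thus $\theta\to\Delta$, and (5) gives the limit of $h$.

*Proof of item (3).* Consider a level $\lambda>\max(0,h_0)$ attained by $h\circ\mathbf p$, and let $\mathbf q$ be the point where it is first attained. By Sard's theorem for Lipschitz functions of one variable, for almost every such $\lambda$ the derivative $(h\circ\mathbf p)'$ exists there and is positive. Fix such a level, and let $\mathbf q^*$ be a nearest point of $R$ to $\mathbf q$. We check the hypotheses of (11).

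Since $\lambda>0$, we have $d_R(\mathbf q)<d_L(\mathbf q)$. The segment $[\mathbf q,\mathbf q^*)$ therefore lies in $\Omega$, and it is normal to the right edge. At distance $t$ along it, monotonicity and convexity of $\beta$ give

$$h\ge\beta(d_R(\mathbf q)-t)-\beta(d_L(\mathbf q)-t)\ge\lambda.$$

The segment thus avoids the earlier path, where $h<\lambda$. It is not opposite to the heading, because $h$ decreases to first order in that direction.

Suppose that the segment met the closure of $\Sigma$ at $\mathbf z$. By Assumption 2, $\mathbf a$ is a nearest point of $R$ to $\mathbf z$, so

$$|\mathbf q-\mathbf a|\le|\mathbf q-\mathbf z|+|\mathbf z-\mathbf q^*|=d_R(\mathbf q).$$

Then $[\mathbf q,\mathbf a)$ would lie in $\Omega$ and be normal to the edge. This would put $\mathbf q$ on $\Sigma$, which is impossible.

Identity (11) now gives $\theta<\Theta+\pi/2$, so

$$\lambda=h_0+\theta-\theta_0<h_0+\Theta+\pi.$$

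As this holds for almost every attained level above $\max(0,h_0)$, we obtain $h\le H$. Reflection gives $h\ge-H$. The two clearance bounds follow from $d_L+d_R\ge D$.

*Proof of item (4).* By (9), $|\tilde\theta|<\pi/2$ throughout. By Theorem 2, the vehicle crosses every downstream section. Both edges have the tangent angle $\theta^r(s)$ of the center line, and (5) reads

$$h-h_0=\theta^r(s)+\tilde\theta-\theta_0.$$

Hence $\sup|h|\ge\Theta-\pi-|h_0|$. Under (1), such a road has $d=D/(1+e^{|h|/k_3})$, which proves sharpness of the exponent. ∎
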